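\documentclass[pre,aps,twocolumn,10pt]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{A variational proof of cooperation amongst competing agents in the minority game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dhar, Sasidevan and Chakrabarti proposed a probabilistic strategy for a minority game of $N=2M+1$ agents who know the previous day's attendance. Winners stay, and losers shift with the probability that makes them indifferent. At the best possible split, everyone shifts with probability $M^{\epsilon-1}$ instead. We give a short proof that the mean number of winners is within $\mathcal{O}(N^{\epsilon/2})$ of its maximum on every day after the first $\lceil\log_2\log_2N\rceil$. A single cheater cannot raise her expected payoff for the next day, except at the best split, where she gains at most $M^{\epsilon-1}$. The proof rests on one observation: the shift probability that makes the losers indifferent also maximizes the expected number of winners. A trial value therefore bounds its performance, and it never has to be computed. For fixed $0<\epsilon<1$ we also find the exact large-$N$ form of the steady-state inefficiency.
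\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

In the Minority Game \cite{cz}, which grew out of Arthur's El Farol problem \cite{arthur}, an odd number $N$ of agents choose each day between two options, and those on the less popular side win. If they choose by tossing coins, the number of winners falls short of its maximum $(N-1)/2$ by an amount of order $\sqrt N$. One would like to know how far, and how quickly, selfish agents can reduce this shortfall without communicating.

Reents, Metzler and Kinzel \cite{reents} considered a rule in which winners stay and losers shift with a fixed probability. Dhar, Sasidevan and Chakrabarti (DSC) \cite{dsc} let this probability depend on the current shortfall $\Delta$, and added a resetting step at $\Delta=0$. Their main result is that the mean shortfall can be brought below any positive power of $N$ in a time of order $\log\log N$, by a rule that gives no agent a next-day incentive to cheat when $\Delta>0$. Variants with inexact information and with far-sighted agents were studied in \cite{biswas,sd}.

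DSC replace the number of shifting agents by a Poisson variable, and infer the approximate recursion $\Delta(t+1)\approx\sqrt{\Delta(t)}$ from its width. For this the mean of the variable must be close to $\Delta$. The mean is fixed implicitly by the condition against cheating, and they locate it numerically and by an expansion about the Gaussian limit.

In this paper we show that these steps can be dropped. The condition against cheating says that the derivative of tomorrow's expected shortfall, with respect to the shift probability, is zero. Its solution is the minimizer, so it does at least as well as any trial value. One trial value turns the square-root recursion into an exact inequality for every $N$. The proof of the main result then needs only the variance of a binomial variable and Jensen's inequality.

The closest rigorous results that we know concern selfish load balancing, where Even-Dar and Mansour \cite{edm} and Berenbrink et al.\ \cite{bfg} proved doubly logarithmic convergence times. They allow many resources, but an agent's cost is the load on her resource, so their shift probabilities are not those of DSC. We take from \cite{bfg} the device of iterating a square-root bound by Jensen's inequality. Kets and Voorneveld \cite{kv} classified the equilibria of the one-day minority game with strictly decreasing payoffs, and our Sec.~\ref{sec3} adapts their arguments and those of DSC. It is also known that congestion games, including this one, have a potential \cite{potential,kv}, that private payoffs can be aligned with a global objective \cite{wt}, and that symmetric optima of a common payoff are equilibria \cite{emmons}. What we add is the use of optimality to control the dynamics without solving for the equilibrium.

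The paper is organized as follows. Section~\ref{sec2} defines the strategy and states the main result. Section~\ref{sec3} proves stability and Sec.~\ref{sec4} proves efficiency, which completes the proof. Section~\ref{sec5} derives the steady-state inefficiency, and Sec.~\ref{sec6} has some closing remarks. An Appendix, not needed elsewhere, recovers the constant $1/6$ found by DSC in the Poisson limit.

\section{Definition of the model}
\label{sec2}

Each of $N=2M+1$ agents, with $M\geq1$, visits restaurant A or B every day. An agent gets payoff $1$ if her restaurant has at most $M$ customers, and $0$ otherwise. The attendance $n$ at A is then announced. We write the size of the minority as $M-\Delta$, so that $0\leq\Delta\leq M$, and put
\begin{equation}
D=|n-N/2|=\Delta+\tfrac12 .
\end{equation}
A prime on $n$, $\Delta$ or $D$ denotes its value on the next day.

The DSC strategy has a parameter $0\leq\epsilon\leq1$, and all its random choices are independent. If $\Delta=0$, every agent shifts with probability $q=M^{\epsilon-1}$. This is called a resetting. If $\Delta\geq1$, the minority stay, and each of the $K=M+\Delta+1$ agents in the majority shifts with probability $p_\Delta$. Here $p_\Delta$ is the value of $p$ for which
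\begin{equation}
G(p):=\Prob(X>\Delta)-\Prob(X<\Delta)=0,
\label{eq:G}
\end{equation}
where $X$ is binomial with parameters $K-1$ and $p$. This is the condition of DSC before any limit is taken.

Let $\tau$ be the first day $t\geq0$ with $\Delta(t)=0$, and let $t_0=\lceil\log_2\log_2N\rceil$.

\medskip
\noindent\textbf{Theorem.} {\it For all $M\geq1$ and $0\leq\epsilon\leq1$:

(a) For $1\leq\Delta\leq M$, Eq.~(\ref{eq:G}) has a unique solution, and no agent can raise her expected payoff for the next day by deviating alone. For $\Delta=0$, she can raise it by at most $M^{\epsilon-1}$.

(b) If all agents follow the strategy, then for any initial state and any $t\geq0$,
\begin{equation}
\E\,\Delta(t)\leq\sqrt{2M^\epsilon}+N^{2^{-t}}.
\label{eq:main}
\end{equation}
The last term is at most $2$ for $t\geq t_0$. Also, $\E\,\tau\leq t_0+6$.}
\medskip

We shall use one elementary identity. If $R$ counts the heads among $K$ coins of bias $p$, and $X$ counts those among the first $K-1$, then for any function $g$,
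\begin{equation}
\frac{d}{dp}\,\E\,g(R)=K\,\E\,[g(X+1)-g(X)].
\label{eq:diff}
\end{equation}
To see this, give each coin its own bias. Then $\E\,g(R)$ is affine in each bias, with slope $\E[g(X+1)-g(X)]$ when the others equal $p$, and the chain rule adds the $K$ slopes.

\section{Stability against a single cheater}
\label{sec3}

Here we prove part (a). Let A be today's minority restaurant. Following DSC, we single out an agent Alice at A and an agent Bob at B.

Suppose first that $\Delta\geq1$, and that the agents at B shift with probability $p$. Let $R$ be the number who shift, and $X$ the number other than Bob who do. Bob wins by staying if $X>\Delta$, and by shifting if $X<\Delta$. His advantage from staying is therefore $G(p)=\E\sgn(X-\Delta)$. Clearly $G(0)=-1$ and $G(1)=1$, and Eq.~(\ref{eq:diff}), applied to $K-1$ coins, shows that $dG/dp>0$ for $0<p<1$. So $G$ has exactly one zero $p_\Delta$, and there Bob is indifferent.

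Alice wins by staying if $R\leq\Delta$, and by shifting if $R\geq\Delta+2$. Since $R\leq X+1$, at $p=p_\Delta$ we have
\begin{align}
\Prob(R\leq\Delta)&\geq\Prob(X<\Delta)=\Prob(X>\Delta)\nonumber\\
&\geq\Prob(R\geq\Delta+2).
\end{align}
Thus staying is a best choice for her. This proves the stability asserted by DSC.

Now let $\Delta=0$. If $Y$ other agents go to A, an agent's advantage from choosing A over B is $\E\sgn(M-Y)$. For Bob this vanishes by symmetry, as the others are evenly split today. Let $Z$ count the agents other than Alice and Bob who go to A. One more visitor to A lowers $\sgn(M-Z)$ by $1$ if $Z\in\{M-1,M\}$, and otherwise leaves it unchanged. The extra visitor comes with probability $1-q$ in Bob's calculation, and with probability $q$ in Alice's. Hence Alice's advantage from staying is
\begin{equation}
(1-2q)\,\Prob(Z\in\{M-1,M\}).
\label{eq:zero}
\end{equation}
The strategy thus makes her take her worse option with probability $\min(q,1-q)$, and cheating gains her at most $q$. This completes part (a).

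\section{Efficiency of the strategy}
\label{sec4}

We now prove part (b). Let $\Delta\geq1$. When $R$ agents leave the majority, the new imbalance is $D'=|R-D|$. For integer $X$,
\begin{equation}
|X+1-D|-|X-D|=\sgn(X-\Delta),
\end{equation}
so Eq.~(\ref{eq:diff}) gives
\begin{equation}
\frac{d}{dp}\,\E\,|R-D|=K\,G(p).
\label{eq:key}
\end{equation}
Since $G$ is negative below $p_\Delta$ and positive above it, {\it the probability $p_\Delta$ minimizes the expected imbalance on the next day.}

Compare it with the trial value $p=D/K$. For this value $R$ has mean $D$, and so $\E|R-D|\leq\sqrt{\Var R}\leq\sqrt D$. The actual strategy therefore satisfies
\begin{equation}
\E[D'\,|\,D]\leq\sqrt D\qquad(\Delta\geq1).
\label{eq:sqrt}
\end{equation}

It remains to iterate. In a resetting, $n'-N/2$ has mean $\pm(1-2q)/2$ and variance $Nq(1-q)$. The mean of $D'^2$ is then
\begin{equation}
s^2:=\tfrac14+2Mq(1-q),
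\label{eq:s}
\end{equation}
and $s\leq\frac12+\sqrt{2M^\epsilon}$. So $\E[D'|D]\leq\sqrt{s^2+D}$ in every state, and by Jensen's inequality
\begin{equation}
\E\,D(t+1)\leq\sqrt{s^2+\E\,D(t)} .
\end{equation}
We have $D(0)\leq N$, and $s^2+s+x^2\leq(s+x)^2$ for $x\geq1$. Induction on $t$ gives
\begin{equation}
\E\,D(t)\leq s+N^{2^{-t}},
\label{eq:iter}
\end{equation}
and subtracting $\frac12$ gives Eq.~(\ref{eq:main}).

To bound $\tau$, stop the process when it reaches $\Delta=0$, and mark the stopped variables with a tilde. The stopped process obeys Eq.~(\ref{eq:sqrt}) in every state, so Eq.~(\ref{eq:iter}) holds for it with $s=0$. In particular $\E\,\tilde\Delta(t_0)\leq\frac32$. For $\Delta\geq1$ we have $\sqrt{\Delta+\frac12}-\frac12\leq\frac34\Delta$, this being equivalent to $4\Delta+4\leq9\Delta^2$. By Eq.~(\ref{eq:sqrt}), each further day multiplies $\E\,\tilde\Delta$ by at most $\frac34$, and so
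\begin{equation}
\Prob(\tau>t_0+k)\leq\E\,\tilde\Delta(t_0+k)\leq\tfrac32\left(\tfrac34\right)^k .
\end{equation}
Summing over $k\geq0$ gives $\E\,\tau\leq t_0+6$. The theorem is proved.

\section{Inefficiency in the steady state}
\label{sec5}

DSC also estimate that the inefficiency $\eta=(4/N)\langle D^2\rangle$, with the average taken in the steady state, varies as $M^{\epsilon-1}/\log\log M$. We prove this and determine the coefficient.

{\it Fix $0<\epsilon<1$ and let $N\to\infty$. If the state on day $0$ is produced by fair coin tosses or by a resetting, then
\begin{equation}
\E\,\tau=\log_2\log_2N+\mathcal{O}(1),
\label{eq:tau}
\end{equation}
where the implied constant depends on $\epsilon$. In the steady state,}
\begin{equation}
\eta=\bigl(4+o(1)\bigr)\frac{M^{\epsilon-1}}{\log_2\log_2N}.
\label{eq:eta}
\end{equation}

We begin with two consequences of Eq.~(\ref{eq:sqrt}). For $\Delta\geq1$ it implies $|\E R-D|\leq\sqrt D$. As $\Var R\leq\E R$,
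\begin{equation}
\E[D'^2|D]=\Var R+(\E R-D)^2\leq3D .
\label{eq:second}
\end{equation}
Also, at $p=\frac12$ the variable $X$ is symmetric about $(M+\Delta)/2\geq\Delta$. Hence $G(\frac12)\geq0$ and $p_\Delta\leq\frac12$. Using $D\geq\frac32$, we get
\begin{equation}
\Var R\geq\tfrac12(D-\sqrt D)\geq D/12 .
\label{eq:var}
\end{equation}

Only the lower bound in Eq.~(\ref{eq:tau}) is still needed. We get it by repeating the iteration of Sec.~\ref{sec4} for $D^{-1/2}$. Given today's state, $n'$ is a sum of independent $0$--$1$ variables. Let its variance be $\sigma^2>0$. A summand of mean $a$ has a characteristic function of squared modulus $1-2a(1-a)(1-\cos\theta)$, and $1-\cos\theta\geq2\theta^2/\pi^2$ for $|\theta|\leq\pi$. Fourier inversion gives the standard bound
\begin{equation}
\Prob(n'=j)\leq\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2\theta^2/\pi^2}d\theta\leq\frac1\sigma .
\end{equation}
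So $D'$ takes each value $y=\frac12,\frac32,\ldots$ with probability at most $2/\sigma$. The sum of $y^{-1/2}$ over such $y\leq\sigma$ is at most $2\int_0^\sigma x^{-1/2}dx=4\sqrt\sigma$, and the values $y>\sigma$ contribute at most $\sigma^{-1/2}$ to the mean. Thus
\begin{equation}
\E[D'^{-1/2}|D]\leq9\,\sigma^{-1/2}.
\label{eq:neg}
\end{equation}

For $\Delta\geq1$, Eq.~(\ref{eq:var}) now gives $\E[D'^{-1/2}|D]\leq18D^{-1/4}$. For the stopped process this holds trivially at $\Delta=0$ too. Put $b_t=\E\,\tilde D(t)^{-1/2}$. Jensen's inequality gives $b_{t+1}\leq18\sqrt{b_t}$, and so
\begin{equation}
\Prob(\tau\leq t)\leq b_t\leq324\,b_0^{\,2^{-t}} .
\end{equation}
The argument for Eq.~(\ref{eq:neg}) also applies to day $0$, with $\sigma^2=N/4$ or $Nq(1-q)$, and gives $b_0\leq N^{-\epsilon/8}$ for large $N$. With $t_1=\lfloor\log_2(\frac\epsilon8\log_2N)\rfloor$, we obtain
\begin{equation}
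\E\,\tau\geq\sum_{k=1}^{t_1}\Prob(\tau>t_1-k)\geq t_1-324\sum_{k\geq1}2^{-2^k}.
\end{equation}
This proves Eq.~(\ref{eq:tau}).

The Markov chain $\Delta(t)$ is irreducible, since every state leads to $0$ and a resetting can produce any state. In a finite irreducible chain, the stationary weight of a state is the reciprocal of its mean return time \cite{lpw}. The weight of $\Delta=0$ is therefore $w=1/(1+\E\,\tau)$, with $\tau$ counted from the state produced by a resetting. Stationarity and Eqs.~(\ref{eq:s}) and (\ref{eq:second}) give
\begin{equation}
ws^2\leq\langle D^2\rangle\leq ws^2+3\langle D^2\rangle^{1/2}.
\label{eq:sand}
\end{equation}
By Eq.~(\ref{eq:tau}), $ws^2\sim2M^\epsilon/\log_2\log_2N$, which tends to infinity. Hence $\langle D^2\rangle\sim ws^2$, and Eq.~(\ref{eq:eta}) follows.

\section{Discussion}
\label{sec6}

Equation~(\ref{eq:key}) explains why the selfish choice of $p$ is also an efficient one. When one agent changes restaurant, her payoff changes by exactly as much as the total number of winners does. The number of winners is thus a potential for the game in the sense of \cite{potential}, and Bob is indifferent precisely when the majority cannot improve its expectation by adjusting their common shift probability.

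The exception at $\Delta=0$ in part (a) is a property of the strategy. Expression~(\ref{eq:zero}) is nonzero for $0<q<\frac12$, so a resetting is then not an exact equilibrium, in agreement with DSC. The restriction $0<\epsilon<1$ in Eq.~(\ref{eq:eta}) is also necessary. At $\epsilon=0$ the formula would contradict the trivial bound $\eta\geq1/N$. At $\epsilon=1$ a resetting merely exchanges the two groups, and $\eta=1/N$.

As in \cite{dsc}, stability here refers to one agent and to her payoff on the next day. We make no claim about coalitions or longer time horizons; for the latter see \cite{sd}.

\appendix*
\section{}

For $M\gg\Delta$, DSC take $X$ in Eq.~(\ref{eq:G}) to be a Poisson variable of mean $\lambda$, and find that the root satisfies $\lambda-\Delta\to1/6$. We show that, as $\Delta\to\infty$,
\begin{equation}
\lambda=\Delta+\tfrac16+\mathcal{O}(1/\Delta).
\label{eq:sixth}
\end{equation}

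As a function of $\lambda$, $G$ rises from $-1$ to $1$, with
\begin{equation}
\frac{dG}{d\lambda}=\Bigl(1+\frac\lambda\Delta\Bigr)\frac{\lambda^{\Delta-1}e^{-\lambda}}{(\Delta-1)!}.
\end{equation}
Its root is thus the median of the density $\frac12\,dG/d\lambda$. We use the standard substitution for incomplete gamma functions \cite{temme},
\begin{equation}
\lambda=\Delta e^u,\qquad v=\sgn(u)\sqrt{2(e^u-1-u)} .
\end{equation}
The map $u\mapsto v=u+u^2/6+\cdots$ is a smooth increasing change of variable on the real line. The density of $v$ is proportional to $h(v)e^{-\Delta v^2/2}$, where
\begin{equation}
h(v)=\frac v2\coth\frac u2=1+\frac v6+\mathcal{O}(v^2).
\end{equation}
The function $h$ is smooth, positive, independent of $\Delta$, and asymptotic to $|v|/2$ at infinity. So it is bounded away from zero, and $h(v)-h(-v)=v/3+\mathcal{O}(v^3)$ uniformly for $v\geq0$. The median $v_*$ satisfies
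\begin{align}
2\int_0^{v_*}\!h(v)e^{-\Delta v^2/2}dv
&=\int_0^\infty\![h(v)-h(-v)]e^{-\Delta v^2/2}dv\nonumber\\
&=\frac1{3\Delta}+\mathcal{O}(\Delta^{-2}).
\end{align}
The left side has magnitude at least a positive constant times $\min(|v_*|,\Delta^{-1/2})$, which forces $v_*=\mathcal{O}(1/\Delta)$. Its integrand is then $1+\mathcal{O}(1/\Delta)$, so $v_*=1/(6\Delta)+\mathcal{O}(\Delta^{-2})$. The corresponding $u$ has the same expansion, and Eq.~(\ref{eq:sixth}) follows.

\end{document}
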